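# Monotone weights and a proximal multiplier algorithm for pseudoconvex and separable quasiconvex minimization

Claude

*Autonomous unpublished manuscript*

We prove that a function with locally Lipschitz gradient is pseudoconvex if and only if, on every compact convex set, its gradient becomes a monotone map after multiplication by a positive weight. The statement is false for Hölder continuous gradients. Using such weights, we extend the proximal multiplier decomposition algorithm of Sarmiento, Papa Quiroz and Oliveira, for quadratic induced distances, to two classes of linearly constrained nonconvex problems. The objectives are pseudoconvex functions with Lipschitz gradient on compact sets, and lower semicontinuous quasiconvex sums $f(x)+g(z)$ whose terms are nonconstant on the relative interiors of their domains. For solvable problems satisfying Slater's condition, and under an explicit step size bound, the whole sequence converges to a global solution. Its averages have error $O(1/k)$, and it converges linearly under Rockafellar's Lipschitz condition. In the smooth class, these two rates require a nonzero gradient at the limit.

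**Keywords:** Proximal multiplier method; quasiconvex minimization; monotone operators; proximal distances; rate of convergence.

**AMS Subject Classification:** 90C26, 47H05, 26B25, 65K05.

## 1. Introduction

We study the problem

$$(QP)\qquad \min\{F(x,z): Ax+Bz=b,\ x\in\bar C,\ z\in\bar K\},$$

in which $C\subset\mathbb R^n$ and $K\subset\mathbb R^p$ are nonempty, open and convex, $b\in\mathbb R^m$, and $F:\mathbb R^n\times\mathbb R^p\to(-\infty,+\infty]$ is proper, lower semicontinuous and quasiconvex. Its optimality conditions read $0\in S(x,z,y)$, where

$$S(x,z,y)=\Big(\hat\partial(F+\delta_{\bar C\times\bar K})(x,z)+(A^Ty,B^Ty)\Big)\times\{b-Ax-Bz\}.\tag{1}$$

Here $\delta$ denotes an indicator function and $\hat\partial$ the Fréchet subdifferential.

When $F=f(x)+g(z)$ is convex, $S$ is monotone. The predictor corrector proximal multiplier method (PCPM) of Chen and Teboulle [7] then solves the problem through independent subproblems in $x$ and $z$. Sarmiento, Papa Quiroz and Oliveira generalized it to the Proximal Multiplier Algorithm with Proximal Distances (PMAPD) [21]. In [22] they proved a linear rate for quadratic induced distances and asked for an extension to quasiconvex optimization.

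Such an extension meets two obstacles. First, adding the linear term $\langle y,Ax+Bz\rangle$ destroys quasiconvexity. Second, as has been known since de Finetti [10] and Fenchel [11], a quasiconvex function need not have any convex strictly increasing transform; see also [1, 13]. The function $\log x-\log z$ is an example. Quasiconvex projection methods such as [14] work with the whole feasible set, and so do not decompose the problem. General nonconvex decomposition methods [15, 24, 25] are designed to find stationary points, and are compared with ours in Section 6.

Our approach is to transform the gradient instead of the function. The contributions are the following.

- **Monotone weights.** A function $\Phi$ with locally Lipschitz gradient is pseudoconvex if and only if, on each compact convex set, $\omega\nabla\Phi$ is monotone for some positive function $\omega$ (Theorem 3.2). In the absence of critical points, the map
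$$e^{\kappa\Phi}\,\frac{\nabla\Phi}{\|\nabla\Phi\|^2}$$
is monotone for all large $\kappa$. Hölder continuity of the gradient with every exponent below one is not enough (Proposition 3.4).

- **Global convergence.** We give a weighted, single-loop version of (PMAPD) with convex independent subproblems, for quadratic induced distances. It applies to these pseudoconvex objectives on compact sets. It also applies, with no smoothness or compactness, to quasiconvex sums $f(x)+g(z)$ whose terms are nonconstant on the relative interiors of their domains. Under solvability, Slater's condition and a step size bound, it converges to a global solution (Theorem 4.3).

- **Quasiconvex constraints.** In the smooth class, convergence extends to quasiconvex coupling inequalities with Lipschitz nonvanishing gradients, provided a Karush–Kuhn–Tucker (KKT) point exists and the step is small (Theorem 4.4). These are programs of the type introduced by Arrow and Enthoven [1].

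- **Rates.** For (QP), the averaged iterates have objective error and infeasibility $O(1/k)$, and the iterates converge linearly under Rockafellar's condition on $S$ (Theorems 5.2 and 5.4). In the smooth class we assume here that the gradient is nonzero at the limit.

- **Necessity of the weight.** If a Lipschitz weighted gradient is not monotone in the interior of the domain, then for each step size some linear constraint makes the Euclidean method linearly unstable (Proposition 4.5).

Section 2 collects preliminaries and Section 3 constructs the weights. Section 4 presents the algorithm and its global convergence, and Section 5 gives the rates. We end with a discussion of the results and some open questions.

## 2. Some results in quasiconvex analysis and proximal distances

A function is *quasiconvex* if its sublevel sets are convex. A differentiable function $\Phi$ on an open convex set is *pseudoconvex* if $\langle\nabla\Phi(u),v-u\rangle\ge0$ implies $\Phi(v)\ge\Phi(u)$. Such a function is quasiconvex, and its critical points are its global minimizers. Conversely, a differentiable quasiconvex function without critical points is pseudoconvex.

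A map $V$ is *monotone* on $Q$ if $\langle V(v)-V(u),v-u\rangle\ge0$ for all $u,v\in Q$. We write $N_Q$ for the normal cone, $\operatorname{ri}$ for the relative interior, and $[a]_+=\max\{a,0\}$.

**THEOREM 2.1** (Debreu and Koopmans [9]; Crouzeix and Lindberg [8]) *Let $f$ and $g$ be nonconstant real functions on finite-dimensional open convex sets, with $f(x)+g(z)$ quasiconvex. Then either both are convex or, after possibly exchanging them, there is $\kappa>0$ such that $e^{\kappa f}$ is convex and $e^{-\kappa g}$ is concave.*

We need this result up to the boundary of the domains.

**LEMMA 2.2** *Let $f,g$ be proper and lower semicontinuous, and let neither be constant on the relative interior of its domain. Suppose that $f(x)+g(z)$ is quasiconvex but not convex. After possibly exchanging $f$ and $g$, there is $\kappa>0$ such that $\phi$ and $-\psi$ are closed proper convex functions, where*

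$$\phi=e^{\kappa f},\qquad \psi=e^{-\kappa g}\ \text{ on }\overline{\operatorname{dom}g},\qquad \psi=-\infty\ \text{ elsewhere}.$$

*Proof.* Both domains are convex, and Theorem 2.1 applies on their relative interiors. In particular $f$ and $g$ are continuous there.

Take $\bar x\in\overline{\operatorname{dom}f}$ and $x'\in\operatorname{ri}\operatorname{dom}f$, and set $x_\theta=\bar x+\theta(x'-\bar x)$. By quasiconvexity, $f(x_\theta)$ has a limit $l$ as $\theta\downarrow0$. By lower semicontinuity, $f(\bar x)\le l$.

Suppose that $f(\bar x)<l$. Then $l\le\max\{f(\bar x),f(x')\}<\infty$. Subdivide finely a compact segment of $\operatorname{ri}\operatorname{dom}g$ on which $g$ is not constant. This yields $z_0,z_1\in\operatorname{ri}\operatorname{dom}g$, with midpoint $z'$, such that $g(z_0)<g(z')$ and $g(z_1)<g(z_0)+l-f(\bar x)$. Quasiconvexity gives

$$f(x_{\theta/2})+g(z')\le\max\{f(\bar x)+g(z_1),\ f(x_\theta)+g(z_0)\}.$$

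Letting $\theta\downarrow0$, we get $g(z')\le g(z_0)$, a contradiction.

Thus $f(\bar x)=l$, and the same argument applies to $g$. The convexity and concavity inequalities of Theorem 2.1 therefore pass to the closures of the domains. Its first alternative is excluded by hypothesis. Closedness follows from the lower semicontinuity of $f$ and $g$. □

### 2.1. Proximal Distances

We use the proximal distances of Auslender and Teboulle [2] whose induced distance is $\frac12\|\cdot\|^2$, as in [22, Theorem 4.5].

**Definition 1** A proximal distance $d$ on $C$ is *admissible* if the following hold.

- (i) For each $a\in C$, the function $d(\cdot,a)$ is closed, proper, strongly convex and continuously differentiable on $C$, and its subdifferential has domain $C$.
- (ii) There is $\gamma\in(0,1]$ such that, for all $a,a'\in C$ and $c\in\bar C$,

$$\langle c-a',\nabla_1d(a',a)\rangle\le\tfrac12\|c-a\|^2-\tfrac12\|c-a'\|^2-\tfrac\gamma2\|a'-a\|^2.\tag{2}$$

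Examples are $\frac12\|a'-a\|^2$ on $\mathbb R^n$ and the normalized logarithmic-quadratic distances on $\mathbb R^n_{++}$ [3].

## 3. Monotone weights

In this section $\Omega\subset\mathbb R^N$ is open and convex, and $\Phi:\Omega\to\mathbb R$ is differentiable. We put $\sigma(u)=\|\nabla\Phi(u)\|$ and, at noncritical points, $\nu(u)=\nabla\Phi(u)/\sigma(u)$.

**Definition 2** A *monotone weight* for $\Phi$ on $Q\subset\Omega$ is a function $\omega:Q\to(0,\infty)$ such that $\omega\nabla\Phi$ is monotone on $Q$.

The next lemma replaces the gradient inequality of convex analysis. It uses the direction of the gradient at one point and its length at the other. Measuring progress by $\langle\nu(u),v-u\rangle$ is an idea of Nesterov [17, Section 3.2].

**LEMMA 3.1** *Let $\Phi$ be pseudoconvex, let $u,v$ be noncritical, and let $\delta\le\langle\nu(u),v-u\rangle$. Suppose that the closed ball of center $v$ and radius $|\delta|$ lies in $\Omega$ and that $\nabla\Phi$ is $L$-Lipschitz on it. Then*

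$$\Phi(v)-\Phi(u)\ge\delta\,\sigma(v)-\tfrac L2\delta^2.\tag{3}$$

*Proof.* Let $v'=v-\delta\nu(v)$ if $\delta\ge0$, and $v'=v-\delta\nu(u)$ if $\delta<0$. In both cases $\langle\nu(u),v'-u\rangle\ge0$ and $\langle\nabla\Phi(v),v'-v\rangle\le-\delta\sigma(v)$. Pseudoconvexity and the descent lemma give $\Phi(u)\le\Phi(v')\le\Phi(v)-\delta\sigma(v)+\frac L2\delta^2$. □

**THEOREM 3.2** *Let $\nabla\Phi$ be locally Lipschitz. Then $\Phi$ is pseudoconvex if and only if it has a monotone weight on every compact convex set $Q\subset\Omega$.*

*More precisely, let $\Phi$ be pseudoconvex, let $L>0$ be a Lipschitz constant of $\nabla\Phi$ on a neighborhood of $Q$, and let $Q'=\{u\in Q:\sigma(u)>0\}$.*

- *(i) There are a positive $C^1$ function $h$ on $(\inf_\Omega\Phi,+\infty)$ and a number $\ell>0$ such that*
$$\frac{L\,h(\Phi(u))}{\sigma(u)^2}<h'(\Phi(u))\le\frac\ell2\qquad\text{for all }u\in Q'.\tag{4}$$
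*If $\sigma\ge\sigma_0>0$ on $Q$, one may take $h(t)=e^{\kappa t}$ with any $\kappa>L/\sigma_0^2$.*
- *(ii) For any such $h$, let $\omega=h(\Phi)/\sigma^2$ on $Q'$ and $\omega=1$ on $Q\setminus Q'$. Then $V=\omega\nabla\Phi$ is monotone and $\ell$-Lipschitz on $Q$.*

*Proof.* Suppose that $\Phi$ has a monotone weight on $[u,v]$ and that $\langle\nabla\Phi(u),v-u\rangle\ge0$. Then $\langle\nabla\Phi,v-u\rangle\ge0$ along the whole segment, so $\Phi(v)\ge\Phi(u)$. This proves the "if" part, and it remains to prove (i) and (ii).

(i) The case $Q'=Q$ is immediate. Otherwise $\Phi$ attains its minimum, which we may take to be $0$. For $t>0$ define

$$\beta(t)=\min\Big\{t,\ \inf_{u\in Q'}\Big[\frac{\sigma(u)^2}{2L}+|t-\Phi(u)|\Big]\Big\},\qquad h(t)=\exp\int_1^t\frac{ds}{\beta(s)}.$$

The function $\beta$ is $1$-Lipschitz. It is positive because $\sigma$ is bounded away from zero on the compact set $Q\cap\{\Phi\ge t/2\}$.

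Since $h'=h/\beta$ and $\beta(\Phi(u))\le\sigma(u)^2/(2L)$, the first inequality in (4) holds. Moreover $h'$ is locally Lipschitz, with $h''=h(1-\beta')/\beta^2\ge0$ almost everywhere. Hence $h'$ is nondecreasing, and so it is bounded on $\Phi(Q')$.

(ii) By (4), $\|V(u)\|\le\ell\sigma(u)/(2L)$, so $V$ is continuous on $Q$. On any segment of $Q$ the critical points form a closed subsegment, possibly empty, on which $V=0$. It therefore suffices to consider segments contained in $Q'$.

The derivative of $\xi\mapsto\xi/\|\xi\|^2$ has norm $\|\xi\|^{-2}$. Along such a segment, $V$ is thus locally Lipschitz with derivative bounded by $h'(\Phi)+Lh(\Phi)/\sigma^2\le\ell$.

For monotonicity, take $u$ and $v=u+\varepsilon e$ in $Q'$, with $\varepsilon>0$ small. Write

$$h_u=h(\Phi(u)),\quad h_v=h(\Phi(v)),\quad\Delta=\Phi(v)-\Phi(u),$$
$$\delta=\langle\nu(u),v-u\rangle,\quad\delta'=\langle\nu(v),u-v\rangle.$$

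Applying (3) to the pairs $(u,v)$ and $(v,u)$ gives

$$\begin{aligned}\sigma(u)\sigma(v)\langle V(v)-V(u),v-u\rangle&=-h_u\,\delta\,\sigma(v)-h_v\,\delta'\sigma(u)\\&\ge(h_v-h_u)\Delta-\tfrac L2\big(h_u\delta^2+h_v\delta'^2\big).\end{aligned}$$

After division by $\varepsilon^2$, the last expression tends, as $\varepsilon\downarrow0$, to

$$\langle\nu(u),e\rangle^2\big[h'(\Phi(u))\sigma(u)^2-Lh(\Phi(u))\big]\ge0.$$

So the continuous function $\varepsilon\mapsto\langle V(u+\varepsilon e),e\rangle$ has a nonnegative lower right Dini derivative along the segment. It is therefore nondecreasing. □

For constraint functions we shall use a stronger inequality.

**LEMMA 3.3** *Let $\Phi$ be pseudoconvex with locally Lipschitz gradient, and let it have no critical point in the compact convex set $Q\subset\Omega$. For all large $\kappa$, the map $W=e^{\kappa\Phi}\nabla\Phi/\sigma^2$ satisfies*

$$\langle W(u),v-u\rangle\le\frac{e^{\kappa\Phi(v)}-e^{\kappa\Phi(u)}}{\kappa\,\sigma(u)\sigma(v)}\qquad\text{for all }u,v\in Q.\tag{5}$$

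*Proof.* Put $a=\sigma(v)\langle\nu(u),v-u\rangle$ and $\Delta=\Phi(v)-\Phi(u)$. Then (5) is equivalent to $1+\kappa a\le e^{\kappa\Delta}$.

Choose $r,L>0$ such that $\nabla\Phi$ is $L$-Lipschitz on the closed $r$-neighborhood of $Q$, contained in $\Omega$. Let $\sigma_0=\min_Q\sigma$, $c=L/(2\sigma_0^2)$ and $\rho=\min\{r\sigma_0,1/(4c)\}$, and take $\kappa\ge1/\rho$.

If $a\le-1/\kappa$, there is nothing to prove.

If $-1/\kappa<a\le\rho$, then (3) gives $\Delta\ge a-ca^2\ge\kappa^{-1}\log(1+\kappa a)$. The last inequality holds because the difference of its two sides vanishes at $0$ and has derivative $a[(1/\kappa+a)^{-1}-2c]$, in which the bracket is nonnegative.

If $a>\rho$, then (3) with $\delta=\rho/\sigma(v)$ gives $\Delta\ge\rho/2$. Since $a$ is bounded on $Q\times Q$, we have $1+\kappa a\le e^{\kappa\rho/2}$ for all large $\kappa$, uniformly in $u,v$. □

The regularity required in Theorem 3.2 is optimal in the Hölder scale.

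**PROPOSITION 3.4** *There is a pseudoconvex function on $(-1,1)\times\mathbb R$, without critical points and of class $C^{1,\alpha}$ for every $\alpha<1$, that has no monotone weight on any neighborhood of the origin.*

*Proof.* Let $\rho(a)=\sqrt{1+a^2}$ and $\varepsilon_j=2^{-j^2}$. Let $\chi\ge0$ be smooth, supported in $(1,2)$, and equal to $1$ on $[5/4,7/4]$. For $|a|<1$ and $t\in\mathbb R$ put

$$\varphi(a,t)=t-\sum_{j\ge j_0}4^j\varepsilon_j^2\,\chi(2^jt)\,\rho\Big(\frac a{\varepsilon_j}-2\sin\frac t{\varepsilon_j}\Big).$$

The $j$th term has gradient $O(8^j\varepsilon_j)$ and Hessian $O(4^j)$. The $\alpha$-Hölder seminorm of its gradient is thus $O((8^j\varepsilon_j)^{1-\alpha}4^{j\alpha})$, which is summable. Hence $\varphi\in C^{1,\alpha}$ for every $\alpha<1$, and $|\varphi_t-1|\le1/2$ if $j_0$ is large.

Define $\Phi$ by $\varphi(a,\Phi(a,c))=c$. It has the same regularity, and $\nabla\Phi=(-\varphi_a,1)/\varphi_t\neq0$. Its sublevel sets $\{c\le\varphi(a,t)\}$ are convex because $\varphi(\cdot,t)$ is concave. So $\Phi$ is pseudoconvex.

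Suppose that $\omega$ is a monotone weight near $0$. Take $u^\pm=(0,\pm r)$ with $r>0$ small. Monotonicity gives

$$\omega(u^-)\langle\nabla\Phi(u^-),u-u^-\rangle\le\omega(u)\langle\nabla\Phi(u),u-u^-\rangle,$$
$$\omega(u)\langle\nabla\Phi(u),u^+-u\rangle\le\omega(u^+)\langle\nabla\Phi(u^+),u^+-u\rangle.$$

All four inner products have positive limits as $u\to0$. Hence $\log\omega$ is bounded near $0$.

On $I_j=2^{-j}[5/4,7/4]$ consider the smooth curve $u(t)=(a(t),\varphi(a(t),t))$, where $a(t)=\varepsilon_j\sin(t/\varepsilon_j)$. It satisfies $\Phi(u(t))=t$. Put $q(t)=\langle\nabla\Phi(u(t)),u''(t)\rangle$.

The inner products of $u(t+\varepsilon)-u(t)$ with $\nabla\Phi(u(t))$ and with $\nabla\Phi(u(t+\varepsilon))$ equal $\varepsilon+\frac12\varepsilon^2q(t)+O(\varepsilon^3)$ and $\varepsilon-\frac12\varepsilon^2q(t)+O(\varepsilon^3)$, respectively. Monotonicity therefore gives

$$\log\omega(u(t+\varepsilon))-\log\omega(u(t))\ge\varepsilon q(t)+O(\varepsilon^2).$$

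Summing over partitions with mesh tending to zero, we see that $\log\omega$ increases along the curve by at least $\int_{I_j}q$. With $\theta=t/\varepsilon_j$,

$$q=\frac{\varphi_{aa}a'^2+2\varphi_{at}a'+\varphi_{tt}}{\varphi_t}=\frac{4^j}{\varphi_t}\Big[2\rho'(\sin\theta)\sin\theta-\rho''(\sin\theta)\cos^2\theta\Big].$$

Integration by parts shows that the bracket has the same mean over a period as $\rho''(\sin\theta)\cos^2\theta$. Call this mean $c_0>0$. Since $\varphi_t\to1$ uniformly on these curves, $\int_{I_j}q=(c_0+o(1))2^{j-1}\to\infty$. The curves shrink to the origin, which contradicts the boundedness of $\log\omega$. □

## 4. The Algorithm

**Assumptions.** We fix admissible distances $d$ on $C$ and $d'$ on $K$, with a common constant $\gamma$. The objective belongs to one of two classes.

- $(\mathcal D)$ $F=\Phi+\delta_{X\times Z}$, where $X,Z$ are closed convex sets that meet $C,K$ respectively, and $Q=(X\cap\bar C)\times(Z\cap\bar K)$ is compact. The function $\Phi$ is pseudoconvex with locally Lipschitz gradient on an open convex set $\Omega\supset Q$.
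- $(\mathcal S)$ $F=f(x)+g(z)$, where $f,g$ satisfy the hypotheses of Lemma 2.2. The convex case, excluded there, is that of [21, 22].

As in [22], we also assume:

- $(\mathcal A)$ Problem (QP) has a solution, and $Ax+Bz=b$ for some $(x,z)\in\operatorname{ri}(\operatorname{dom}F)\cap(C\times K)$.

We now write both classes in the same form.

In class $(\mathcal D)$, let $u=(u_1,u_2)=(x,z)$, and take $\omega$, $V$ and $\ell$ from Theorem 3.2.

In class $(\mathcal S)$, take $\kappa,\phi,\psi$ from Lemma 2.2, let $u_1=(x,s)$ and $u_2=(z,t)$, and define

$$X=\{(x,s):\phi(x)\le s\},\qquad Z=\{(z,t):t\le\psi(z)\},\qquad V(x,s,z,t)=(0,t,0,-s).$$

Let $Q=\{u\in X\times Z:x\in\bar C,\ z\in\bar K\}$. We add $\frac12(s'-s)^2$ to $d$ and $\frac12(t'-t)^2$ to $d'$, which preserves admissibility. The map $V$ is skew, so it is monotone, with $\ell=1$. For $s,t>0$ it equals the gradient of $\kappa^{-1}\log(s/t)$ multiplied by the weight $\omega(u)=\kappa st$.

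In both classes we write $Mu=Ax+Bz$ and

$$T(u,y)=\big(V(u)+N_Q(u)+M^Ty\big)\times\{b-Mu\}.$$

**LEMMA 4.1** *Under $(\mathcal A)$, the operator $T$ has a zero. For every zero $(u^*,y^*)$, the point $(x^*,z^*)$ is a global solution of (QP). In class $(\mathcal S)$, moreover, $s^*=\phi(x^*)>0$ and $t^*=\psi(z^*)>0$.*

*Proof.* Let $P=\{u\in Q:Mu=b\}$. By $(\mathcal A)$, the affine set $\{Mu=b\}$ meets $\operatorname{ri}Q$. Hence, by [19, Corollary 23.8.1], $u^*$ is the first component of a zero of $T$ exactly when

$$u^*\in P\quad\text{and}\quad\langle V(u^*),u-u^*\rangle\ge0\ \text{ for all }u\in P.$$

In class $(\mathcal D)$ this condition is equivalent to optimality, by pseudoconvexity.

In class $(\mathcal S)$ the inequality reads $t^*s\ge s^*t$. It holds if $(x^*,z^*)$ is optimal, $s^*=\phi(x^*)$ and $t^*=\psi(z^*)$, because $\phi(x)/\psi(z)=e^{\kappa F(x,z)}$ whenever $\psi(z)>0$.

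Conversely, suppose that it holds, and note that $s^*\ge\phi(x^*)>0$. For every feasible $(x,z)\in\operatorname{dom}F$ we get $t^*\phi(x)\ge s^*\psi(z)>0$. Thus $t^*>0$ and

$$e^{\kappa F(x,z)}\ge s^*/t^*\ge\phi(x^*)/\psi(z^*)=e^{\kappa F(x^*,z^*)}.$$

This proves optimality. The choice $(x,z)=(x^*,z^*)$ gives $s^*=\phi(x^*)$ and $t^*=\psi(z^*)$. □

The Weighted Proximal Multiplier Algorithm with Proximal Distances (WPMAPD) keeps the two multiplier steps of [7, 21]. It treats $V$ by the reflection of Malitsky and Tam [16].

**The (WPMAPD) Algorithm**

**Step 0.** Choose $y^0\in\mathbb R^m$, a point $u^{-1}=u^0\in Q$ with $(x^0,z^0)\in C\times K$, and $\lambda>0$ such that

$$\lambda\ell+\lambda^2\|M\|^2<\gamma/2.\tag{6}$$

**Step 1.** Set

$$p^{k+1}=y^k+\lambda(Mu^k-b),\qquad v^k=2V(u^k)-V(u^{k-1}),\qquad\xi^k=(\xi^k_1,\xi^k_2)=v^k+M^Tp^{k+1}.$$

**Step 2.** Solve, independently,

$$u_1^{k+1}=\arg\min_{u_1\in X}\{\lambda\langle\xi_1^k,u_1\rangle+d(u_1,u_1^k)\},\qquad u_2^{k+1}=\arg\min_{u_2\in Z}\{\lambda\langle\xi_2^k,u_2\rangle+d'(u_2,u_2^k)\}.$$

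**Step 3.** Set $y^{k+1}=y^k+\lambda(Mu^{k+1}-b)$, increase $k$ by one, and return to Step 1.

*Remark 1* Each subproblem is strongly convex. The subdifferential sum rule applies because the distance is continuous at the previous iterate. Hence $(x^{k+1},z^{k+1})\in C\times K$, and (2) gives, for all $u\in Q$,

$$\lambda\langle\xi^k,u^{k+1}-u\rangle\le\tfrac12\|u-u^k\|^2-\tfrac12\|u-u^{k+1}\|^2-\tfrac\gamma2\|u^{k+1}-u^k\|^2.\tag{7}$$

*Remark 2* In class $(\mathcal S)$ the two additional scalars can be eliminated from Step 2. With $\hat s=s^k-\lambda(2t^k-t^{k-1})$,

$$x^{k+1}=\arg\min\big\{\tfrac12[\phi(x)-\hat s]_+^2+\lambda\langle p^{k+1},Ax\rangle+d(x,x^k)\big\},\qquad s^{k+1}=\max\{\phi(x^{k+1}),\hat s\}.$$

The second block is analogous.

We use the notation $w^k=(u^k,y^k)$, $a_k=\|u^k-u^{k-1}\|$, $e^k=V(u^k)-V(u^{k-1})$ and

$$R_k^2=a_k^2+a_{k+1}^2+\|p^{k+1}-y^k\|^2.$$

For $w=(u,y)$ we define

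$$E_k(w)=\tfrac12\|w^k-w\|^2-\lambda\langle e^k,u^k-u\rangle+\tfrac\gamma4a_k^2.$$

**LEMMA 4.2** *Let $D=\frac12(\gamma/2-\lambda\ell-\lambda^2\|M\|^2)>0$. For every $w=(u,y)$ with $u\in Q$ and $Mu=b$,*

$$\tfrac14\|w^k-w\|^2\le E_k(w)\le\|w^k-w\|^2+a_k^2,\tag{8}$$

$$E_{k+1}(w)+\lambda\langle V(u^{k+1})+M^Ty,u^{k+1}-u\rangle+DR_k^2\le E_k(w).\tag{9}$$

*Proof.* By (6), $\lambda|\langle e^k,u^k-u\rangle|\le\frac\gamma4(a_k^2+\|u^k-u\|^2)$, which gives (8).

Step 3 and the identity $y^{k+1}-p^{k+1}=\lambda M(u^{k+1}-u^k)$ yield

$$\begin{aligned}\lambda\langle M^T(y-p^{k+1}),u^{k+1}-u\rangle&=\langle y^{k+1}-y^k,y-p^{k+1}\rangle\\&\le\tfrac12\|y-y^k\|^2-\tfrac12\|y-y^{k+1}\|^2-\tfrac12\|p^{k+1}-y^k\|^2+\tfrac12\lambda^2\|M\|^2a_{k+1}^2.\end{aligned}$$

Since $v^k=V(u^{k+1})-e^{k+1}+e^k$, we also have

$$\langle v^k,u^{k+1}-u\rangle\ge\langle V(u^{k+1}),u^{k+1}-u\rangle-\langle e^{k+1},u^{k+1}-u\rangle+\langle e^k,u^k-u\rangle-\tfrac\ell2(a_k^2+a_{k+1}^2).$$

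Add the first inequality to (7) and insert the second. On the left side, the coefficients of $a_{k+1}^2$, $a_k^2$ and $\|p^{k+1}-y^k\|^2$ are then $D$, $\gamma/4-\lambda\ell/2$ and $1/2$. Each is at least $D$, and (9) follows. □

**THEOREM 4.3** *Assume $(\mathcal A)$ and either $(\mathcal D)$ or $(\mathcal S)$. The sequence $\{w^k\}$ generated by (WPMAPD) converges to a zero of $T$. In particular, $\{(x^k,z^k)\}$ converges to a global solution of (QP).*

*Proof.* For a zero $w^*$ of $T$, the monotonicity of $V$ gives

$$\langle V(u)+M^Ty^*,u-u^*\rangle\ge\langle V(u^*)+M^Ty^*,u-u^*\rangle\ge0\qquad\text{for all }u\in Q.\tag{10}$$

Hence, by (9),

$$E_{k+1}(w^*)+DR_k^2\le E_k(w^*).\tag{11}$$

So $\{w^k\}$ is bounded and $R_k\to0$. Let $\bar w=(\bar u,\bar y)$ be a cluster point. Step 1 gives $M\bar u=b$. Passing to the limit in (7) gives $\langle V(\bar u)+M^T\bar y,\bar u-u\rangle\le0$ for all $u\in Q$. Thus $\bar w$ is a zero of $T$.

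The sequence $E_k(\bar w)$ is then nonincreasing, and by (8) it tends to zero along a subsequence. Using (8) again, $w^k\to\bar w$. Lemma 4.1 completes the proof. □

We next add coupling constraints $G_j(u)\le0$, $j=1,\dots,q$, to a problem of class $(\mathcal D)$. Each $G_j$ is quasiconvex on $\Omega$, with a locally Lipschitz gradient that does not vanish. Choose $\kappa$ so that (5) holds for every $G_j$, and put

$$W_j=\frac{e^{\kappa G_j}\nabla G_j}{\|\nabla G_j\|^2},\qquad\Gamma_j=\frac{e^{\kappa G_j}-1}{\kappa\|\nabla G_j\|},\qquad\tilde V(u,\eta)=\Big(V(u)+\sum_j\eta_jW_j(u),\ -\Gamma(u)\Big).$$

We run (WPMAPD) with $\tilde V$ in place of $V$. The multiplier $\eta\in\mathbb R^q_+$ is a third block with the Euclidean distance, so that $\eta^{-1}=\eta^0$ and

$$\eta^{k+1}=\big[\eta^k+\lambda\big(2\Gamma(u^k)-\Gamma(u^{k-1})\big)\big]_+.$$

**THEOREM 4.4** *Assume $(\mathcal D)$, let the $G_j$ be as above, and suppose that the constrained problem has a KKT point. For each starting point and all sufficiently small $\lambda>0$, the sequence $\{(u^k,\eta^k,y^k)\}$ converges, and the limit of $\{u^k\}$ is a global solution.*

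*Proof.* Let $\tilde T$ be the operator $T$ built from $\tilde V$ and $Q\times\mathbb R^q_+$. Up to a positive rescaling of each multiplier, its zeros $w^*=(u^*,\eta^*,y^*)$ are the KKT points. Fix one and put $c_j=1/\|\nabla G_j(u^*)\|$.

We have $G_j(u^*)\le0$, with equality if $\eta_j^*>0$. So (5) gives, for $u\in Q$,

$$\langle W_j(u),u-u^*\rangle\ge c_j\Gamma_j(u),\qquad\eta_j^*\langle W_j(u^*),u-u^*\rangle\le\eta_j^*c_j\Gamma_j(u).$$

For feasible $u$, the second inequality and the KKT conditions imply $\langle V(u^*),u-u^*\rangle\ge0$. Hence $u^*$ is a global solution. For $u\in Q$ and $\eta\ge0$, the two inequalities and the monotonicity of $V$ give

$$\begin{aligned}&\Big\langle V(u)+\sum_j\eta_jW_j(u)+M^Ty^*,u-u^*\Big\rangle-\sum_jc_j\Gamma_j(u)(\eta_j-\eta_j^*)\\&\qquad\ge\Big\langle V(u^*)+\sum_j\eta_j^*W_j(u^*)+M^Ty^*,u-u^*\Big\rangle\ge0.\end{aligned}$$

This is the analogue of (10) for $\tilde V$, in the inner product that gives the coordinate $\eta_j$ the weight $c_j$. Denote its norm by $\|\cdot\|_*$.

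The update of $\eta$ acts coordinatewise, so (7) also holds in this inner product. Hence so do (8), (9) and (11), provided (6) holds with a number $\ell$ that is a Lipschitz constant of $\tilde V$ between consecutive iterates.

Let $r=\sqrt2\,\|w^0-w^*\|_*$, and let $\mathcal K$ be the compact set of pairs $(u,\eta)$ with $u\in Q$ and

$$0\le\eta_j\le\eta_j^*+r/\sqrt{c_j}+3\max_Q|\Gamma_j|\qquad\text{for all }j.$$

The norms attached to the various zeros of $\tilde T$ are uniformly equivalent. We can therefore choose one Lipschitz constant $\ell$ of $\tilde V$ on $\mathcal K$ for all of them. Let $\lambda\le1$ satisfy (6).

If $\|w^i-w^*\|_*\le r$ for $i\le k$, then $(u^i,\eta^i)\in\mathcal K$ for $i\le k+1$. Now (8) and (11) give $\|w^{k+1}-w^*\|_*\le r$. By induction all the iterates lie in $\mathcal K$, and (11) holds for every zero of $\tilde T$ in its own norm. The proof of Theorem 4.3 then applies. □

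The next result shows why the weight has to be monotone. It also covers the implicit choice $v^k=V(u^{k+1})$. For a smooth separable objective and $V=\nabla\Phi$, that choice is the (PCPM).

**PROPOSITION 4.5** *Let $V$ be any map on $Q\subset\mathbb R^N$ that has a Jacobian $J$ at an interior point $u^*$, and suppose that $\langle Je,e\rangle<0$ for a unit vector $e$. Use Euclidean distances, with $v^k$ as in Step 1 or $v^k=V(u^{k+1})$. For every $\lambda>0$ there is an invertible $M$ with $\|M\|\le1$ such that, for $b=Mu^*$, the iteration linearized at the unique zero of $T$ has an exponentially growing solution.*

*Proof.* Near that zero, Step 2 is $u^{k+1}=u^k-\lambda\xi^k$. For $\zeta>0$, the linearized iteration has a nonzero solution proportional to $(1+\zeta)^k$ if

$$\pi(\zeta):=\det\big(\zeta^2I+\lambda\zeta\,c(\zeta)J+\lambda^2(1+2\zeta)M^TM\big)=0.$$

Here $c(\zeta)=2-(1+\zeta)^{-1}$ for the first choice of $v^k$, and $c(\zeta)=1+\zeta$ for the second.

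Take $M=I-(1-\varepsilon)ee^T$. For $\varepsilon=0$ we have $\pi(\zeta)=\lambda^{2N-1}\langle Je,e\rangle\zeta+O(\zeta^2)$, which is negative at some $\zeta_0>0$. For small $\varepsilon>0$ we still have $\pi(\zeta_0)<0$, while $\pi(0)>0$. So $\pi$ has a positive root. □

*Remark 3* By Rademacher's theorem, such $u^*$ and $e$ exist whenever $V$ is Lipschitz and not monotone on the interior of $Q$. Consequently, linear stability for all constraints forces $\Phi$ to be convex there if the weight is constant. If $V=\omega\nabla\Phi$ is Lipschitz for some positive $\omega$, it forces $\Phi$ to be pseudoconvex there.

## 5. Convergence rate of (WPMAPD) algorithm

We return to problem (QP) under the hypotheses of Theorem 4.3, and let $w^*=(u^*,y^*)$ be the limit of $\{w^k\}$. In class $(\mathcal D)$ we assume throughout this section that $\nabla\Phi(u^*)\neq0$.

Jensen's inequality is not available for $\Phi$. The following lemma takes its place by providing a lower bound that is affine in $u$.

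**LEMMA 5.1** *In class $(\mathcal D)$ there is a ball $U$ centered at $u^*$ such that*

$$\langle V(u),u-u^*\rangle\ge\|V(u^*)\|\,\langle\nu(v),u-v\rangle$$

*for all $u\in U\cap Q$ and all $v\in U$ with $\Phi(v)=\Phi(u^*)$.*

*Proof.* Let $\Phi^*=\Phi(u^*)$ and $\kappa_*=h'(\Phi^*)/h(\Phi^*)$. By (4), we can choose $c$ with $L/(2\sigma(u^*)^2)<c<\kappa_*/2$. Put

$$\tau=\Phi(u)-\Phi^*,\qquad a=\sigma(u^*)\langle\nu(u),u-u^*\rangle,\qquad a'=\sigma(u)\langle\nu(v),u-v\rangle.$$

These numbers are small when $U$ is small. Applying (3) to $(u,u^*)$ and to $(v,u)$ gives $a'-ca'^2\le\tau\le a+ca^2$.

Both quadratics are increasing near zero. Inverting them, we find $a\ge\tau-c\tau^2+O(|\tau|^3)$ and $a'\le\tau+c\tau^2+O(|\tau|^3)$. Therefore, for $U$ small,

$$\frac{h(\Phi^*+\tau)}{h(\Phi^*)}\,a-a'\ge(\kappa_*-2c)\tau^2+o(\tau^2)\ge0.$$

Multiplying by $h(\Phi^*)/(\sigma(u)\sigma(u^*))$ gives the claim. □

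**THEOREM 5.2** *Assume the hypotheses of Theorem 4.3 and, in class $(\mathcal D)$, that $\nabla\Phi(u^*)\ne0$. The averages $\bar u^k=\frac1k\sum_{j=1}^ku^j$ satisfy, as $k\to\infty$,*

$$\|A\bar x^k+B\bar z^k-b\|=O(1/k),\qquad|F(\bar x^k,\bar z^k)-F(x^*,z^*)|=O(1/k).$$

*Proof.* Step 3 gives $M\bar u^k-b=(y^k-y^0)/(\lambda k)$, which proves the first estimate. Summing (9) with $w=(u^*,0)$ gives

$$\sum_{j=1}^k\langle V(u^j),u^j-u^*\rangle\le E_0(u^*,0)/\lambda.\tag{12}$$

By the second inequality in (10), every $u\in Q$ with $Mu=M\bar u^k$ satisfies

$$\langle V(u^*),u-u^*\rangle\ge-\|y^*\|\,\|M\bar u^k-b\|.\tag{13}$$

*Class $(\mathcal S)$.* Here $\langle V(u),u-u^*\rangle=t^*s-s^*t$. So (12) gives

$$t^*\phi(\bar x^k)-s^*\psi(\bar z^k)\le t^*\bar s^k-s^*\bar t^k\le O(1/k).$$

Inequality (13) at $(\bar x^k,\phi(\bar x^k),\bar z^k,\psi(\bar z^k))$ gives the matching lower bound. Since $\psi(\bar z^k)\ge\bar t^k\to t^*>0$, we obtain $e^{\kappa F(\bar x^k,\bar z^k)}=s^*/t^*+O(1/k)$, as required.

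*Class $(\mathcal D)$.* Suppose first that $\Phi(\bar u^k)<\Phi^*$. Then $\delta=\langle\nu(u^*),\bar u^k-u^*\rangle$ is negative, and $|\delta|=O(1/k)$ by (13). So (3) gives $\Phi^*-\Phi(\bar u^k)=O(1/k)$.

Suppose now that $\Phi(\bar u^k)>\Phi^*$. Since $\bar u^k\to u^*$, for large $k$ the set $\{\Phi\le\Phi^*\}$ has a point $v$ nearest to $\bar u^k$, and $v\in U$. It satisfies $\Phi(v)=\Phi^*$ and $\bar u^k-v=\|\bar u^k-v\|\nu(v)$.

Lemma 5.1 applies to all but finitely many $u^j$, and the remaining terms are bounded independently of $k$. Hence (12) yields

$$k\,\|V(u^*)\|\,\|\bar u^k-v\|=\|V(u^*)\|\sum_{j=1}^k\langle\nu(v),u^j-v\rangle\le O(1).$$

As $\Phi$ is Lipschitz near $u^*$, it follows that $\Phi(\bar u^k)-\Phi^*=O(1/k)$. □

For the linear rate we use the local form of Rockafellar's condition [20], called $(\mathcal T_1)$ in [22]. It is imposed on the original mapping (1), which need not be monotone. For $w=(u,y)$ near $w^*$, write $\zeta(w)=(x,z,y/\omega(u))$.

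- $(\mathcal T_1)$ There are $a,\tau>0$ such that $\|\zeta-\zeta(w^*)\|\le a\|e\|$ whenever $e\in S(\zeta)$, $\|e\|\le\tau$ and $\|\zeta-\zeta(w^*)\|\le\tau$.

**LEMMA 5.3** *We have $0\in S(\zeta(w^*))$. Under $(\mathcal T_1)$, $\|w-w^*\|=O(\|e\|)$ for all $w$ near $w^*$ and all small $e\in T(w)$.*

*Proof.* In class $(\mathcal D)$, the inclusion $(e_u,e_y)\in T(w)$ implies $(e_u/\omega(u),e_y)\in S(\zeta(w))$.

In class $(\mathcal S)$, write $e=(e_x,e_s,e_z,e_t,e_y)$. The numbers $t-e_s$ and $s+e_t$ are close to $t^*>0$ and $s^*>0$. The inclusion $e\in T(w)$ therefore implies $s=\phi(x)$, $t=\psi(z)$ and

$$\frac{e_x-A^Ty}{t-e_s}\in\partial(\phi+\delta_{\bar C})(x),\qquad\frac{e_z-B^Ty}{s+e_t}\in\partial(-\psi+\delta_{\bar K})(z).$$

Dividing these vectors by $\kappa s$ and $\kappa t$ gives Fréchet subgradients of $f+\delta_{\bar C}$ and $g+\delta_{\bar K}$. Hence $S(\zeta(w))$ contains an element of norm $O(\|e\|)$.

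The displayed subgradients are bounded, and they also exist at $w^*$, where $e=0$. By convexity, $|s-s^*|=O(\|x-x^*\|)$ and $|t-t^*|=O(\|z-z^*\|)$.

In both classes, taking $w=w^*$ and $e=0$ proves the first assertion. Under $(\mathcal T_1)$ we obtain

$$\|u-u^*\|+\|y/\omega(u)-y^*/\omega(u^*)\|=O(\|e\|).$$

The second assertion follows because $\omega$ is positive and Lipschitz near $u^*$. □

**THEOREM 5.4** *Assume the hypotheses of Theorem 5.2 and $(\mathcal T_1)$. There are $\theta\in(0,1)$ and an integer $\bar k$ such that*

$$E_{k+1}(w^*)\le\theta E_k(w^*)\qquad\text{for all }k\ge\bar k.$$

*Consequently $\|w^k-w^*\|=O(\theta^{k/2})$.*

*Proof.* Let $\hat u$ be the Euclidean projection of $u^{k+1}-\lambda\xi^k$ onto $Q$, and let $r=\|u^{k+1}-\hat u\|$. The projection inequality and (7) give

$$r^2\le\lambda\langle\xi^k,u^{k+1}-\hat u\rangle\le a_{k+1}r+\tfrac12a_{k+1}^2,$$

so $r\le2a_{k+1}$. Since $\lambda^{-1}(u^{k+1}-\hat u)-\xi^k\in N_Q(\hat u)$,

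$$\big(V(\hat u)-v^k+\lambda^{-1}(u^{k+1}-\hat u),\ b-M\hat u\big)\in T(\hat u,p^{k+1}).$$

We have $\|\hat u-u^k\|\le3a_{k+1}$, $\|v^k-V(u^k)\|\le\ell a_k$ and $\lambda(Mu^k-b)=p^{k+1}-y^k$. Hence the displayed vector has norm $O(R_k)$, and $\|(\hat u,p^{k+1})-w^k\|=O(R_k)$.

Lemma 5.3 now gives $\|w^k-w^*\|=O(R_k)$. By (8), $E_k(w^*)\le cR_k^2$ for some $c>D$ and all large $k$. Then (11) yields the claim with $\theta=1-D/c$. □

## 6. Some Discussions

1. Several decomposition methods are available for general nonconvex problems. Wang, Yin and Zeng [24] require a smooth unconstrained block and a range condition on the matrices. Zhang and Luo [25] treat box constraints and reach an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations. Kong and Monteiro [15] allow general compact convex blocks, with an $O(\varepsilon^{-3})$ bound. These results need no generalized convexity. For our two classes, the weight recovers the conclusions of the convex theory: the whole sequence converges to a global solution, and the objective error of the averages is $O(1/k)$. Neither conclusion uses polyhedrality, an error bound or a Kurdyka–Łojasiewicz inequality.

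2. The field $\nabla\Phi/\|\nabla\Phi\|^2$ appears in Polyak's step [18], and the associated operator is studied for convex functions in [4]. Bianchi, Hadjisavvas and Schaible [5] describe pseudoaffine maps as positive multiples of skew affine maps, which is the form that $V$ takes in class $(\mathcal S)$. Monotone multiples and skew-symmetric bounds such as (5) also occur in demand theory [12]. To our knowledge, the existence of a monotone weight for every pseudoconvex function with Lipschitz gradient is new.

3. Class $(\mathcal S)$ rests on Theorem 2.1, which turns (QP) into a convex-concave fractional program. Such programs can also be treated by Schaible's projective change of variables [23] or by the proximal gradient methods of [6]. Our treatment keeps the original variables, sets and distances, and decomposes the coupling constraint. The sum itself must be quasiconvex. If only $f$ and $g$ were quasiconvex, the constraint $x=z$ would produce an arbitrary smooth objective on a compact interval, since any such function is a sum of two monotone ones.

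4. The algorithm uses information about the objective: the number $\kappa$ in class $(\mathcal S)$, and a function $h$ satisfying (4) in class $(\mathcal D)$. In the latter class the weight may vary exponentially over $Q$, so the constants in our rates may be large. No monotone weight avoids this in general. To see it, repeat the computation of Proposition 3.4 with
$$\varphi(a,t)=t-\Lambda\varepsilon^2\rho\big(a/\varepsilon-2\sin(t/\varepsilon)\big)$$
and $\varepsilon$ small. The gradient of $\Phi$ then has norm close to one and Lipschitz constant $O(\Lambda)$. Every monotone weight on the unit square centered at the origin varies by a factor of at least $e^{c\Lambda}$, with $c>0$ an absolute constant.

## Conclusions and future research

On compact convex sets, the gradient of a pseudoconvex function is a positive multiple of a monotone map whenever it is Lipschitz. Separable quasiconvex sums have the same property after one scalar is added to each block. This gives a proximal multiplier decomposition method for both classes, and answers the question on quasiconvex optimization raised in [22] for these classes and for quadratic induced distances.

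We have assumed exact subproblems and a constant step size. It remains to treat inexact iterations and entropic distances, to adapt the weight during the run, and to obtain rates in the setting of Theorem 4.4. For variational inequalities, Proposition 4.5 leads to the question of which pseudomonotone maps, other than gradients, admit a monotone weight.
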